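\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\ind{{\mathbf 1}}
\def\bx{{\boldsymbol x}}
\def\bz{{\boldsymbol z}}
\def\bb{{\boldsymbol\beta}}
\def\be{{\boldsymbol\eta}}
\def\bs{{\boldsymbol\sigma}}
\def\bt{{\boldsymbol\theta}}

\title{\textbf{On the asymptotic price of unknown sampling variances near a Generalized Variance Function in Small Area Estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fay-Herriot (FH) predictor requires sampling variances that are unknown in practice. They are either smoothed toward a Generalized Variance Function (GVF) and plugged in, or modeled jointly with the area means. We determine what this costs when the GVF is nearly, but not exactly, correct. We consider the Normal FH model with $m$ areas, a bounded and regular design, and independent chi-square variance estimates with bounded degrees of freedom. Suppose that the GVF fails by arbitrary amounts in $s$ areas, where $s\to\infty$ and $s/m\to0$. Then the minimax regret relative to the predictor that knows all parameters is asymptotic to $B^*s\log(m/s)$, with an explicit constant $B^*$. We also find the exact asymptotics for $\ell_\varrho$ balls of log-residuals, $0<\varrho\le2$. Every plug-in predictor whose sampling variances are computed from the direct variance estimates and the design alone misses the minimax constant. It does so by an unbounded factor if a positive fraction of the areas have one degree of freedom. The Global-Local model of Watakajaturaphon and F\'uquene-Pati\~no attains the constant without knowing $s$, $\varrho$ or any model parameter, provided that its global parameter has a Pareto prior on $[1,\infty)$. With a Gamma prior truncated to that interval, it attains the constant for $s\ge m^{1/3}$, but its regret has order $m^{1/3}$ even when the GVF is exact.
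\end{abstract}

\section{Introduction}\label{sec:intro}

Area-level Small Area Estimation (SAE) rests on the Fay-Herriot (FH) model \citep{FH}. The direct estimator $y_i$ and the area mean $\theta_i$ satisfy
\begin{equation}\label{FH}
y_i=\theta_i+e_i,\qquad \theta_i=\bx_i^\top\bb+u_i,\qquad i=1,\dots,m,
\end{equation}
with $e_i\sim N(0,\sigma_i^2)$, $u_i\sim N(0,A)$ and $\bx_i\in\mathbb R^p$. The best predictor of $\theta_i$ gives weight $A/(A+\sigma_i^2)$ to $y_i$. A survey supplies only a Direct Variance Estimate (DVE) $D_i$ of $\sigma_i^2$. Following \cite{WF} and \cite{YC}, we assume
\begin{equation}\label{DVE}
S_i:=\nu_iD_i\sim\sigma_i^2\chi^2_{\nu_i},
\end{equation}
with all the $e_i$, $u_i$ and $D_i$ independent. In small areas the degrees of freedom $\nu_i$ are small, and no $\sigma_i^2$ can be estimated well from its own area.

The usual remedy is a Generalized Variance Function (GVF), which describes $\sigma_i^2$ by $\exp(\bz_i^\top\be)$ for covariates $\bz_i\in\mathbb R^q$ \citep{Wolter}. It is used in two ways. One may smooth the DVEs first and plug the result into the Empirical Best Linear Unbiased Predictor (EBLUP). Alternatively, one may model means and variances jointly, as in \cite{Maples} and \cite{STK}. \cite{You} compared the two approaches empirically.

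A GVF may fit most areas well and a few areas badly. For this situation \cite{WFP} proposed a Global-Local (GL) prior for $\sigma_i^2$ centered at the GVF, building on the prior of \cite{Hamura} for Gamma observations. They described the shape of the marginal prior and the shrinkage factor of a single area at given hyperparameters, and they reported gains in simulations. Their work raises three questions. How close can any method come to the FH predictor with known variances? Is joint modeling needed to get there? Does the GL model get there?

The closest theory concerns other targets. \cite{DJ} found the exact minimax risk for the log-means of sparse exponential data with a known baseline, and attained it by thresholding. Our parameter spaces are two-sided versions of theirs. For sparse Normal means, the minimax constant of \cite{DJHS} is attained by tuned GL priors \citep{GC} and by fully Bayesian ones with a common unknown variance \citep{Wakayama}. \cite{BG} bounded the risk for sparse means with unknown unequal variances, and \cite{BP} studied sparse random effects in the FH model with known variances. In all these Normal problems the sparsity is in the means. Here the random effects are dense, and the sparsity is in nuisance variances around an unknown regression. Finally, the empirical Bayes regret bounds of \cite{Ho} and \cite{ZS} refer to a Bayes rule that knows the distribution of the variances. Our benchmark knows the variances themselves.

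We answer the three questions as $m\to\infty$, for bounded $\nu_i$, a bounded and regular design, and a GVF whose average lack of fit tends to zero. First, we find the minimax regret, including its constant. Second, we prove that no EBLUP with variances smoothed from the DVEs attains this constant. Third, we prove an oracle inequality for the full hierarchical GL model, with its global parameter restricted to $[1,\infty)$. It shows that the posterior mean attains the constant adaptively under a Pareto prior for the global parameter. Under a truncated Gamma prior the posterior mean does so when the lack of fit is not too small, but it has a regret of order $m^{1/3}$ when the GVF is exact.

Section \ref{sec:minimax} contains the minimax results and Section \ref{sec:GL} treats the GL model. Section \ref{sec:concl} concludes. All proofs are in the supplementary material.

\section{Minimax regret}\label{sec:minimax}

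\subsection{Departures from the GVF}

Let $\bb_0$ and $A_0$ be the true parameters in (\ref{FH}), and treat $\bs^2=(\sigma_1^2,\dots,\sigma_m^2)$ as fixed. If all parameters were known, the best predictor would be
\[
\theta_i^*=\mu_{0i}+w_i^*(y_i-\mu_{0i}),\qquad \mu_{0i}=\bx_i^\top\bb_0,\qquad w_i^*=\frac{A_0}{A_0+\sigma_i^2}.
\]
The regret of a predictor $\hat\bt$ is its total excess mean squared error,
\[
R(\hat\bt,\bs^2)=\sum_{i=1}^m\left\{\E(\hat\theta_i-\theta_i)^2-\E(\theta_i^*-\theta_i)^2\right\}=\sum_{i=1}^m\E(\hat\theta_i-\theta_i^*)^2 .
\]
For a GVF coefficient $\be_0$, put
\[
v_{0i}=\exp(\bz_i^\top\be_0),\qquad \delta_i=\log(\sigma_i^2/v_{0i}),\qquad \gamma_i=\frac{v_{0i}}{v_{0i}+A_0}.
\]
We measure the lack of fit of the GVF through the sets
\[
\Theta_\varrho(s)=\Big\{\bs^2\in(0,\infty)^m:\ \sum_{i=1}^m|\delta_i|^\varrho\le s\Big\},\qquad 0\le\varrho\le2,
\]
where $0^0=0$. In $\Theta_0(s)$ the GVF fails in at most $s$ areas, by any amount and in either direction. In $\Theta_2(s)$ it may fail everywhere, and only the mean square of the log-residuals is restricted. Write $L=\log(m/s)$ and $s_\varrho=s/(\log L)^\varrho$. The minimax results hold for fixed $\varrho$ in the regime
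\begin{equation}\label{regime}
s/m\to0,\qquad s_\varrho\to\infty .
\end{equation}
The dimensions $p,q$ and the vector $\psi_0=(\bb_0,\log A_0,\be_0)$ are fixed. We use two conditions.

\begin{enumerate}
\item[(C1)] For a constant $K$, the $\nu_i$ are integers in $[1,K]$, the norms $\|\bx_i\|$, $\|\bz_i\|$ and $\|\psi_0\|$ are at most $K$, and the eigenvalues of $m^{-1}\sum_i\bx_i\bx_i^\top$ and $m^{-1}\sum_i\bz_i\bz_i^\top$ are at least $1/K$.
\item[(C2)] For every $\epsilon>0$, $\ \liminf_m\min_i m^{-1}\#\{j:\nu_j=\nu_i,\ \|\bz_j-\bz_i\|\le\epsilon\}>0$.
\end{enumerate}

Condition (C2) says that no type of area is rare. It is used only for the lower bounds of this section.

\subsection{The minimax constant}

With independent chi-square variables, define
\begin{equation}\label{kappa}
\kappa_\nu(\gamma)=\sup_{u>0}\frac{\P(\chi^2_\nu+\gamma\chi^2_3\le u)}{u},\qquad
B_i=2v_{0i}(1-\gamma_i)^2\kappa_{\nu_i}(\gamma_i),\qquad B^*=\max_iB_i .
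\end{equation}
Under (C1), the $B_i$ are bounded away from zero and infinity.

\begin{theorem}[Minimax regret]\label{thm:minimax}
Assume (\ref{FH}), (\ref{DVE}), {\rm(C1)}, {\rm(C2)} and (\ref{regime}), with $0\le\varrho\le2$. Then
\[
\inf_{\hat\bt}\ \sup_{\bs^2\in\Theta_\varrho(s)}R(\hat\bt,\bs^2)=(1+o(1))\,B^*\,\frac{s\log(m/s)}{\{\log\log(m/s)\}^\varrho}.
\]
This holds whether or not $\hat\bt$ is allowed to depend on $\psi_0$, $s$ and $\varrho$.
\end{theorem}

\begin{proof}
See Appendix \ref{pf:minimax} for the lower bound. Corollary \ref{cor:adapt} gives the upper bound.
\end{proof}

The constant has a simple interpretation. Under the GVF, the statistic
\[
Q_{0i}=\frac{(y_i-\mu_{0i})^2}{A_0+v_{0i}}+\frac{S_i}{v_{0i}}
\]
is $\chi^2_{\nu_i+1}$, and an area can be singled out only if $Q_{0i}$ exceeds about $2L$. A variance of order $L$ stays below this threshold with positive probability. A very noisy $y_i$ then receives the GVF weight $1-\gamma_i$. Weighting by the squared error turns the $\chi^2_1$ part of $Q_{0i}$ into the $\chi_3^2$ in (\ref{kappa}).

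The least favorable variances in the proof are sparse even when $\varrho=2$. Thus protection against a few large departures is needed even if sparsity is not assumed.

\subsection{Smoothing versus joint modeling}

We call $\hat\bt$ a \emph{plug-in predictor} if
\begin{equation}\label{plug}
\hat\theta_i=\bx_i^\top\hat\bb+\frac{\hat A}{\hat A+\tilde D_i}\,(y_i-\bx_i^\top\hat\bb).
\end{equation}
Here each $\tilde D_i>0$ is an arbitrary function of $D_1,\dots,D_m$ and the design, while $\hat\bb$ and $\hat A\ge0$ are arbitrary functions of all the data. This covers EBLUPs based on raw DVEs, on GVF fitted values, and on any shrinkage or thresholding of the DVEs. Put
\[
B^{\rm plug}=\max_i2v_{0i}(1-\gamma_i)^2\kappa_{\nu_i}(0).
\]

\begin{theorem}[Plug-in predictors]\label{thm:plug}
Under the assumptions of Theorem \ref{thm:minimax}, every sequence of plug-in predictors satisfies the following.
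\begin{enumerate}
\item[{\rm(i)}] If all $\nu_i\ge2$, then $\sup_{\Theta_\varrho(s)}R(\hat\bt,\bs^2)\ge(1+o(1))B^{\rm plug}s_\varrho L$.
\item[{\rm(ii)}] If $\min_i\nu_i=1$ for all large $m$, then $\sup_{\Theta_\varrho(s)}R(\hat\bt,\bs^2)/(s_\varrho L)\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{pf:plug}.
\end{proof}

For $\gamma>0$ the ratio in (\ref{kappa}) vanishes at both ends, so its supremum is attained and $\kappa_\nu(\gamma)<\kappa_\nu(0)$. Since $\kappa_\nu$ is nonincreasing and the $\gamma_i$ are bounded below, $B^{\rm plug}/B^*$ stays bounded away from one.

The gap arises because a plug-in predictor ignores the evidence about $\sigma_i^2$ in $y_i$. It is widest in the least precise areas, where $\gamma_i$ is near one. As $\kappa_\nu(1)=\kappa_{\nu+3}(0)$, in that limit a plug-in predictor needs at least three more degrees of freedom to match the minimax constant. Table \ref{tab} gives some values.

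\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
$\nu$ & 1 & 2 & 3 & 4\\
\midrule
$\kappa_\nu(0)$ & $\infty$ & 0.500 & 0.214 & 0.149\\
$\kappa_\nu(1)$ & 0.149 & 0.117 & 0.097 & 0.084\\
Ratio & $\infty$ & 4.3 & 2.2 & 1.8\\
\bottomrule
\end{tabular}
\caption{Rounded values of the constants in (\ref{kappa}).}\label{tab}
\end{table}

\section{The Global-Local model}\label{sec:GL}

\subsection{Prior specification}

The model of \cite{WFP} adds to (\ref{FH}) and (\ref{DVE}) the Inverse-Gamma and Beta Prime priors
\begin{equation}\label{GL}
\sigma_i^2\mid\omega_i,\alpha,\be\sim{\rm IG}\big(\alpha\omega_i+1,\ \alpha\omega_i\exp(\bz_i^\top\be)\big),\qquad
\pi(\omega_i)\propto\omega_i(1+\omega_i)^{-2-b},
\end{equation}
independently over areas. The first Beta Prime parameter is their recommended value 2. They take $b=1/2$, and we allow any $b>0$. As in their application to Colombian municipalities, $\bb$ and $\be$ have flat priors and $A\sim{\rm IG}(a_u,b_u)$, where $a_u,b_u>0$.

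The only change concerns the global parameter, for which they use ${\rm Ga}(1,1)$. We take
\begin{equation}\label{alpha}
\pi(\alpha)\propto\alpha^{a_\alpha-1}e^{-b_\alpha\alpha},\qquad\alpha\ge1 .
\end{equation}
This is a truncated Gamma prior if $a_\alpha,b_\alpha>0$, and a Pareto prior if $a_\alpha<0=b_\alpha$. We allow both cases. A simple Pareto choice is $\pi(\alpha)=\alpha^{-2}$. In their sampler, this choice turns the update of $\alpha$ into a truncated Inverse-Gamma draw. Let $\hat\bt^{\rm GL}$ be the posterior mean of $\bt$, with all other parameters integrated out.

\subsection{Oracle inequality and adaptation}

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Assume (\ref{FH}), (\ref{DVE}), {\rm(C1)} and the priors above. There are constants $c_0,C>0$, depending only on $K,p,q$ and the prior hyperparameters, with the following property. Let $\bs^2\in(0,\infty)^m$, let $J$ be any set of areas containing $\{i:|\delta_i|>1/2\}$, and let $s\ge\max(1,|J|)$. Suppose that
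\[
V:=s+\sum_{i\notin J}\delta_i^2+\log m+b_\alpha\sqrt{m/s}\ \le\ c_0m .
\]
Then the posterior is proper almost surely and, for every $\zeta\in(0,1]$, with $L=\log(m/s)$,
\[
R(\hat\bt^{\rm GL},\bs^2)\le(1+\zeta)\sum_{i\in J}\min(\sigma_i^2,\,B_iL)+\frac C\zeta\,\big(V+|J|\log L\big).
\]
\end{theorem}

\begin{proof}
See Appendices \ref{pf:lemmas} and \ref{pf:oracle}.
\end{proof}

The predictor depends on none of $\be_0$, $J$, $s$ and $\zeta$, so the bound may be minimized over them. No upper or lower bound is imposed on the variances in $J$.

\begin{cor}[Adaptive minimaxity]\label{cor:adapt}
Assume (\ref{FH}), (\ref{DVE}), {\rm(C1)} and (\ref{regime}), with $0\le\varrho\le2$. Under a Pareto prior (\ref{alpha}),
\[
\sup_{\bs^2\in\Theta_\varrho(s)}R(\hat\bt^{\rm GL},\bs^2)\le(1+o(1))B^*s_\varrho L .
\]
The same holds under a truncated Gamma prior if $s\ge m^{1/3}$.
\end{cor}

\begin{proof}
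See Appendix \ref{pf:cor}.
\end{proof}

\subsection{Prior choices for the global parameter}

The exponent $1/3$ in Corollary \ref{cor:adapt} cannot be lowered.

\begin{prop}\label{prop:gamma}
Assume (\ref{FH}), (\ref{DVE}) and {\rm(C1)}, and let $\sigma_i^2=v_{0i}$ for all $i$. As $m\to\infty$, the regret of $\hat\bt^{\rm GL}$ is $O(\log m)$ under a Pareto prior (\ref{alpha}). Under a truncated Gamma prior it lies between two positive multiples of $m^{1/3}$.
\end{prop}

\begin{proof}
See Appendix \ref{pf:cor}.
\end{proof}

Informally, an exact GVF makes the log-likelihood favor large $\alpha$ through a term of order $-m/\alpha^2$. The Gamma prior contributes $-b_\alpha\alpha$, and the two terms balance at $\alpha\asymp m^{1/3}$. The posterior then trusts the GVF too little. We therefore recommend the Pareto prior.

\section{Conclusions}\label{sec:concl}

In the Normal and chi-square model with bounded degrees of freedom, the cost of not knowing the sampling variances near a GVF has an exact asymptotic value. Smoothing the DVEs and plugging them in cannot achieve it. The joint GL model achieves it adaptively after one change of hyperprior.

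These are worst-case results, so they do not contradict the good performance of smoothing that \cite{You} observed on particular data. The relative errors in the approximations may decrease slowly, and we have not studied them by simulation. Growing degrees of freedom, dependence between $y_i$ and $D_i$, and priors that allow $\alpha<1$ are not covered.

\appendix

\section{Supplementary Material}

Sections \ref{pf:minimax} and \ref{pf:plug} prove the lower bounds. They use the device of placing one signal in each of many blocks \citep[Chapter 8]{Johnstone}. Section \ref{pf:lemmas} collects bounds for a single area. Section \ref{pf:oracle} proves the oracle inequality, using fractional powers of likelihood ratios in the spirit of \cite{WH} and \cite{Zhang}. Its main step is that the error made by overlooking a detectable variance is controlled by the log-likelihood lost in overlooking it. Section \ref{pf:cor} proves Corollary \ref{cor:adapt} and Proposition \ref{prop:gamma}.

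\section{Proofs}

The letters $c,C$ denote positive constants that may change between occurrences. In Sections \ref{pf:lemmas}--\ref{pf:cor} they depend only on $K,p,q$ and the hyperparameters. Put $r_{0i}=y_i-\mu_{0i}$ and $w_{0i}=1-\gamma_i$. We use the following facts.

\begin{itemize}
\item Write $r_{0i}^2=(A_0+\sigma_i^2)Z_i^2$ and $S_i=\sigma_i^2Y_i$, with independent $Z_i\sim N(0,1)$ and $Y_i\sim\chi^2_{\nu_i}$. Then
\begin{equation}\label{Qb}
\frac{\sigma_i^2}{v_{0i}}(Y_i+\gamma_iZ_i^2)\le Q_{0i}\le\frac{A_0+\sigma_i^2}{v_{0i}}(Y_i+\gamma_iZ_i^2).
\end{equation}
Since $x$ times the $\chi_1^2$ density is the $\chi^2_3$ density,
\begin{equation}\label{bias}
\E\big[Z_i^2\ind\{Y_i+\gamma_iZ_i^2\le u\}\big]=\P(\chi^2_{\nu_i}+\gamma_i\chi_3^2\le u).
\end{equation}
\item Comparison with $\gamma\chi^2_2$ gives $\kappa_\nu(\gamma)\le1/(2\gamma)$. For $0<\gamma<\gamma'$, rescaling $u$ gives $\kappa_\nu(\gamma')\le\kappa_\nu(\gamma)\le(\gamma'/\gamma)\kappa_\nu(\gamma')$. Hence $\kappa_\nu$ is continuous for $\gamma>0$.
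\item By (C1), every unit vector $\boldsymbol a$ satisfies
\begin{equation}\label{design}
\#\{i:|\bx_i^\top\boldsymbol a|\ge c\}\ge cm,
\end{equation}
and likewise for the $\bz_i$.
\end{itemize}

\subsection{Proof of the lower bound in Theorem \ref{thm:minimax}}\label{pf:minimax}

\begin{proof}
It suffices to argue along subsequences. We may thus assume that an area attaining $B^*$ has a fixed number $\nu$ of degrees of freedom and that its $(v_{0i},\gamma_i)$ tends to a limit $(v,\gamma)$. By (C2) and $L\to\infty$, there is a set of at least $m/L$ areas on which $\nu_i=\nu$ and $v_{0i}\to v$ uniformly.

Fix $u>0$ and a small $\epsilon>0$. From this set form $N=\lfloor(1-\epsilon)s_\varrho\rfloor$ disjoint blocks, each with at least $e^L/(2L)$ areas. Choose one \emph{outlying} area uniformly in each block, independently across blocks, and define its variance by
\[
A_0+\sigma_i^2=2(1-\epsilon)Lv_{0i}/u .
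\]
All other areas are \emph{regular}, with $\sigma_i^2=v_{0i}$. Outlying areas have $\delta_i=\log L+O(1)$, so this prior is supported on $\Theta_\varrho(s)$ for large $m$.

The likelihood ratio of the outlying to the regular variance in area $j$ lies between $cL^{-(\nu+1)/2}$ and $e^{Q_{0j}/2}$. The posterior probability $P_i$ that $i$ is outlying is its ratio divided by the sum of the ratios in its block. The same reasoning applies when only the DVEs are observed. Therefore
\begin{equation}\label{postprob}
P_i\le L^Ce^{Q_{0i}/2-L},\qquad
\P(i\text{ is outlying}\mid D_1,\dots,D_m)\le L^Ce^{S_i/(2v_{0i})-L}.
\end{equation}

The Bayes rule is the posterior mean of $\theta_i^*$. In an outlying area it differs from $\theta_i^*$ by $(1-P_i)(w_{0i}-w_i^*)r_{0i}$, and $w_i^*\to0$. On the event $Y_i+\gamma_iZ_i^2\le u$, (\ref{Qb}) gives $Q_{0i}\le2(1-\epsilon)L$, so $P_i\to0$ uniformly. By (\ref{bias}), the Bayes regret is at least
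\[
(1+o(1))\,N(1-\gamma)^2\,\frac{2(1-\epsilon)Lv}{u}\,\P(\chi^2_\nu+\gamma\chi^2_3\le u).
\]
Divide by $s_\varrho L$, let $m\to\infty$ and then $\epsilon\to0$, and take the supremum over $u$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:plug}}\label{pf:plug}

\begin{proof}
Use the same prior, built around an area attaining $B^{\rm plug}$. In case (ii) this area has $\nu=1$. We may assume that the Bayes regret of (\ref{plug}) is $O(NL)$, since there is nothing to prove along subsequences on which its ratio to $NL$ diverges. Note that $NL=o(m)$. Put $\hat w_i=\hat A/(\hat A+\tilde D_i)$. Given the DVEs and $\bs^2$, the $r_{0i}$ are independent centered Normal variables.

\emph{Step 1: the weights are almost functions of the DVEs.} Condition on the DVEs and $\bs^2$, fix $\epsilon'>0$, and replace $(\hat\bb,\hat A)$ by a fixed $(\bb,A)$. In a regular area, $\hat\theta_i-\theta_i^*$ is then $(\hat w_i-w_{0i})r_{0i}$ plus a constant. So the event
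\[
\big\{|\hat w_i-w_{0i}|>\epsilon',\ |\hat\theta_i-\theta_i^*|\le(\epsilon')^2\big\}
\]
has probability at most $C\epsilon'$. After multiplication by $A+\tilde D_i$, this event is described by four inequalities that are linear in $(\bb,A)$. As $(\bb,A)$ varies, the indicators of these events therefore form at most $m^C$ patterns. By symmetrization and Hoeffding's inequality, the fraction of areas in which the event occurs is at most $C\epsilon'+o_P(1)$ uniformly in $(\bb,A)$, and in particular at $(\hat\bb,\hat A)$.

Only $o_P(m)$ areas are outlying or have $|\hat\theta_i-\theta_i^*|>(\epsilon')^2$. As $\epsilon'$ is arbitrary, $m^{-1}\sum_i|\hat w_i-w_{0i}|=o_P(1)$. This has two consequences. First, in regular areas
\[
(1-\hat w_i)\bx_i^\top(\hat\bb-\bb_0)=\hat\theta_i-\theta_i^*-(\hat w_i-w_{0i})r_{0i}.
\]
In all but $o_P(m)$ areas the right side is below any fixed level and $1-\hat w_i\ge c$. By (\ref{design}), $\hat\bb\to\bb_0$ in probability. Second, $\hat A/\tilde D_i$ is close to $A_0/v_{0i}$ in all but $o_P(m)$ areas. Hence $\hat A/\tilde A\to1$ in probability, where $\tilde A$ is a median of the numbers $A_0\tilde D_i/v_{0i}$.

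The weights $\tilde w_i=\tilde A/(\tilde A+\tilde D_i)$ depend on the data only through the DVEs, and $|\hat w_i-\tilde w_i|\le|\log(\hat A/\tilde A)|$. With probability tending to one,
\begin{equation}\label{pluglow}
|\hat\theta_i-\theta_i^*|\ge(|\tilde w_i-w_i^*|-\epsilon)|r_{0i}|-\epsilon\qquad\text{for all }i.
\end{equation}

\emph{Step 2: few areas are flagged.} Let $\mathcal F=\{i:|\tilde w_i-w_{0i}|>2\epsilon\}$. By (\ref{pluglow}), each regular area in $\mathcal F$ with $|r_{0i}|>2$ adds at least $\epsilon^2$ to the loss. The events $|r_{0i}|>2$ are conditionally independent and have probability at least $c$. Thus $|\mathcal F|=O_P(NL)$.

\emph{Step 3: outlying areas with small DVEs are missed.} Let $\mathcal O$ be the set of outlying areas with $Y_i\le u$. Then $|\mathcal O|/N\to\P(\chi^2_\nu\le u)$ in probability, and $S_i/v_{0i}\le2(1-\epsilon)L$ on $\mathcal O$. By (\ref{postprob}),
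\[
\E\big(|\mathcal O\cap\mathcal F|\ \big|\ D_1,\dots,D_m\big)\le|\mathcal F|L^Ce^{-\epsilon L}=o_P(N).
\]
Apply (\ref{pluglow}) and the conditional law of large numbers on $\mathcal O\setminus\mathcal F$. The loss is at least
\[
(1+o_P(1))\,N(1-\gamma-4\epsilon)^2\,\frac{2(1-\epsilon)Lv}{u}\,\P(\chi^2_\nu\le u).
\]
The loss is nonnegative, so the same asymptotic bound holds for its expectation. Let $\epsilon\to0$ and take the supremum over $u$. This proves (i). It also proves (ii), because $\P(\chi_1^2\le u)/u\to\infty$ as $u\to0$.
\end{proof}

\subsection{Bounds for a single area}\label{pf:lemmas}

Write $\psi=(\bb,\log A,\be)$, $\lambda=(\psi,\log\alpha)$ and
\[
\Delta=\|\psi-\psi_0\|,\qquad M=e+\|\bb\|+A+e^{\|\be\|}.
\]
We drop the index $i$ where possible. Put $\mu=\bx^\top\bb$, $v=\exp(\bz^\top\be)$, $r=y-\mu$, $T=1+r^2+S$ and $T_0=1+r_0^2+S$. Both $v$ and $T/T_0$ lie in $[M^{-C},M^C]$. For a candidate sampling variance $t$, let
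\[
w(t)=\frac A{A+t},\qquad Q(t)=\frac{r^2}{A+t}+\frac St,\qquad k(t)=(A+t)^{-1/2}t^{-\nu/2}e^{-Q(t)/2}.
\]
Then $k(t)$ is the density of $(y,S)$ with respect to a constant multiple of $S^{\nu/2-1}dy\,dS$.

Under (\ref{GL}), the sampling variance is $v\tau$, where $\tau\mid\xi\sim{\rm IG}(\xi+1,\xi)$ and $\xi=\alpha\omega$. Let $g_\alpha$ be the density of $\tau$, and let $\E_\alpha$, $\P_\alpha$ refer to this prior. The marginal density of the area's data is $f_\lambda=\E_\alpha k(v\tau)$. We write $\langle\cdot\rangle$ for the posterior mean of a function of $v\tau$ given $\lambda,y,S$. The posterior mean of $\theta$ given $\lambda$ is
\[
\hat\theta(\lambda)=\mu+\bar wr,\qquad\bar w=\langle w\rangle .
\]

Since $\E_\alpha(1/\tau\mid\xi)=1+1/\xi$ and $\E_\alpha(1/\omega)=b$, we have
\begin{equation}\label{mom}
\E_\alpha\tau=1,\qquad\E_\alpha\frac{(\tau-1)^2}{\tau}=\frac b\alpha,\qquad\P_\alpha(1\le\tau\le2)\ge c .
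\end{equation}
For the last bound, restrict to $\omega\ge1$. The conditional probability given $\xi\ge1$ is positive, is continuous in $\xi$, and tends to $1/2$.

Define $h(t)=t$ for $t\le1$ and $h(t)=t^{-2}\log^{-3}(et)$ for $t>1$. With $\Lambda=1/\tau-1+\log\tau$,
\[
g_\alpha(\tau)=\frac{b(b+1)}{\alpha^2\tau^2}\int_0^\infty\frac{\xi^\xi e^{-\xi}}{\Gamma(\xi+1)}\,(1+\xi/\alpha)^{-2-b}\,\xi^2e^{-\xi\Lambda}\,d\xi .
\]
The first two factors in the integrand are at most 1, and they are at least $c$ when $\xi\le1\le\alpha$. Also $\tau^{-2}(1+\Lambda)^{-3}\asymp h(\tau)$ and $\Lambda\ge c\min\{1,(\tau-1)^2\}$. Hence
\begin{equation}\label{gb}
c\alpha^{-2}h(\tau)\le g_\alpha(\tau)\le C\alpha^{-2}h(\tau)(1+|\tau-1|^{-6}).
\end{equation}
Finally put
\[
G=G(T)=T^{-(\nu+3)/2}\log^{-3}(eT),\qquad H=H(S)=1+\int_{\min(S,1)}^1t^{1-\nu/2}dt .
\]
The function $H$ is nonincreasing, and $\log H\le C\{1+\log_+(1/S)\}$. Moreover,
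\begin{equation}\label{Hb}
\int_0^1t^{1-\nu/2}e^{-cS/t}dt\le CH,\qquad\E H(\chi^2_\nu)<\infty,\qquad\iint TGH\,S^{\nu/2-1}dr\,dS<\infty .
\end{equation}
For the first bound, the part with $t\le S$ is at most $C\min(S,1)^{2-\nu/2}\le CH$. Fubini's theorem gives $\int_0^1HS^{\nu/2-1}dS<\infty$, which proves the second bound and the part $S\le1$ of the third. In polar coordinates, the part $S>1$ of the third is at most $C\int_1^\infty T^{-1}\log^{-3}(eT)\,dT$.

\begin{lemma}\label{lem:global}
For all $\lambda$ with $\alpha\ge1$,
\begin{align}
\E_\alpha\big[e^{Q(v\tau)/4}k(v\tau)\big]&\le M^C\{1+\min(A^{-1/2},|r|^{-1})\}\,GH,\label{up}\\
f_\lambda&\ge M^{-C}\alpha^{-2}G\max\{1,He^{-r^2/(2A)}\}.\label{low}
\end{align}
The contribution of $\tau\notin[1/2,2]$ to (\ref{up}) satisfies the same bound with an extra factor $\alpha^{-2}$.
\end{lemma}

\begin{proof}
The function $x\mapsto\log h(e^x)$ is Lipschitz. By (\ref{gb}), the prior density of $t=v\tau$ is therefore at least $M^{-C}\alpha^{-2}h(t)$ everywhere, and at most $M^C\alpha^{-2}h(t)$ outside $[v/2,2v]$.

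Write $e^{Q/4}k=(A+t)^{-1/2}t^{-\nu/2}(e^{-Q/12})^3$. Put $n=K+3$ and note that $1+Q\ge T/(1+A+t)$. We bound the three exponential factors by
\begin{gather*}
(A+t)^{-1/2}e^{-Q/12}\le C\min(A^{-1/2},|r|^{-1},t^{-1/2}),\\
e^{-Q/12}\le e^{-S/(12t)},\qquad e^{-Q/12}\le M^C\min\{1,(1+t)/T\}^n .
\end{gather*}
Apart from the factor $M^C\{1+\min(A^{-1/2},|r|^{-1})\}$, the interval $[v/2,2v]$ contributes at most $T^{-n}\le CG$. The remaining $t\le1$ contribute at most $C\alpha^{-2}T^{-n}H$ by (\ref{Hb}). The remaining $t>1$ contribute at most
\[
C\alpha^{-2}\int_1^\infty t^{-(\nu+5)/2}\log^{-3}(et)\min(1,t/T)^n\,dt\le C\alpha^{-2}G .
\]
This proves the upper bounds.

On $[T,2T]$ we have $Q\le1$, and this interval gives $f_\lambda\ge M^{-C}\alpha^{-2}G$. If $S<1$, the interval $[S,1]$ gives $f_\lambda\ge M^{-C}\alpha^{-2}e^{-r^2/(2A)}(H-1)$. Since $G\le1$, (\ref{low}) follows.
\end{proof}

\begin{lemma}\label{lem:local}
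Let $\Delta\le1$ and $\alpha\ge1$, and abbreviate $k=k(v)$ and $w=w(v)$. Then
\begin{enumerate}
\item[{\rm(i)}] $c(k+\alpha^{-2}G)\le f_\lambda\le C(k+\alpha^{-2}GH)$;
\item[{\rm(ii)}] $|f_\lambda-k|+f_\lambda|\bar w-w|\le C(\alpha^{-1}T^2k+\alpha^{-2}GH)$;
\item[{\rm(iii)}] $r^2\bar w^2\le r^2w^2+CH$;
\item[{\rm(iv)}] $r^2\bar w^2\le C\{H+T\min(1,\alpha^2k/G)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Now $M$ and $1/A$ are bounded. Let $\mathcal N=\{|\tau-1|\le1/(2T)\}$. On $\mathcal N$, $|\partial_\tau^jk(v\tau)|\le CT^jk$ for $j=0,1,2$, and $Q(v\tau)\le CT$. On $[1/2,2]\setminus\mathcal N$, we have $g_\alpha\le C\alpha^{-2}T^6$ and $\{1+Q(v\tau)\}k(v\tau)\le Ce^{-cT}$. Together with Lemma \ref{lem:global}, this gives
\begin{equation}\label{far}
\E_\alpha\big[\{1+Q(v\tau)\}k(v\tau)\ind_{\mathcal N^c}\big]\le C\alpha^{-2}GH .
\end{equation}

(i) The upper bound follows from (\ref{far}). The lower bound follows from (\ref{low}), (\ref{mom}) and $k(v\tau)\ge ck$ for $1\le\tau\le2$.

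(ii) Let $\Phi(\tau)$ be $k(v\tau)$ or $\{w(v\tau)-w\}k(v\tau)$. For all $\tau>0$,
\[
|\Phi(\tau)\ind_{\mathcal N}-\Phi(1)-\Phi'(1)(\tau-1)|\le CT^2k\,(\tau-1)^2/\tau .
\]
On $\mathcal N$ this is Taylor's theorem. Off $\mathcal N$ it holds because $1+T|\tau-1|\le CT^2(\tau-1)^2/\tau$. Take $\E_\alpha$ and use (\ref{mom}) and (\ref{far}).

(iii) For $\tau<1$, put $x=r^2\{w(v\tau)-w\}\ge0$. Then
\[
x\,k(v\tau)/k\le C\tau^{-\nu/2}\,xe^{-x/(2A)}\,e^{-S(1/\tau-1)/(2v)}\le C\tau^{-\nu/2}e^{-S(1/\tau-1)/(2v)}.
\]
The last expression is bounded on $[1/2,1]$. Its integral against $g_\alpha$ over $(0,1/2)$ is at most $CH$, by (\ref{gb}) and (\ref{Hb}). For $\tau\ge1$ we have $w(v\tau)\le w$. As $f_\lambda\ge ck$, we get $r^2(\bar w-w)\le CH$. Finally, $\bar w^2-w^2\le2(\bar w-w)_+$.

(iv) By Jensen's inequality and (\ref{far}), $r^2\bar w^2\le A\langle Q\rangle\le C(Tk+\alpha^{-2}GH)/f_\lambda$. Now apply (i).
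\end{proof}

For the next lemma, let $k^*$ be the true density of $(y_i,S_i)$, and let $\rho_i=\E(f_\lambda/k^*)^{1/2}$ be the Hellinger affinity. Let $\Delta_i$ be the Euclidean distance from $(\mu_i,\log A,\log v_i)$ to $(\mu_{0i},\log A_0,\log\sigma_i^2)$.

\begin{lemma}\label{lem:reg}
Suppose that $|\delta_i|\le1/2$ and $\alpha\ge1$.
\begin{enumerate}
\item[{\rm(i)}] If $\psi=\psi_0$, then $\E(k^*/f_\lambda)\le1+C(\delta_i^2+\alpha^{-2})$.
\item[{\rm(ii)}] For all $\psi$, $\ 1-\rho_i\ge c\{\min(1,\Delta_i^2)+\alpha^{-2}\}$.
\item[{\rm(iii)}] For all $\psi$, $\ \rho_i\le C(1+|\mu_i|+A+v_i+1/v_i)^{-c}$.
\item[{\rm(iv)}] There is a random variable $\Upsilon_i$, free of $\lambda$ and with $\E\Upsilon_i\le C$, such that $\{\hat\theta_i(\lambda)-\theta_i^*\}^2\le(\Delta_i^2+\alpha^{-2})\Upsilon_i$ whenever $\Delta\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Integrating with respect to the dominating measure,
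\[
\E(k^*/f_\lambda)-1=\int\frac{(k^*-f_\lambda)^2}{f_\lambda}\le2\int\frac{(k^*-k)^2}{f_\lambda}+2\int\frac{(k-f_\lambda)^2}{f_\lambda}.
\]
Recall that $f_\lambda\ge ck$. The first term is thus bounded by a multiple of the chi-square divergence between two Normal-Gamma products. Their scale ratios lie between $e^{-|\delta_i|}$ and $e^{|\delta_i|}\le e^{1/2}<2$, so the divergence is at most $C\delta_i^2$. In the second term, Lemma \ref{lem:local}(ii) gives
\[
(k-f_\lambda)^2/f_\lambda\le C\min\{(k-f_\lambda)^2/k,\ |k-f_\lambda|\}\le C\alpha^{-2}(T^4k+GH).
\]
By (\ref{Hb}), this has integral at most $C\alpha^{-2}$.

(ii) Let $d$ be the total variation distance between $f_\lambda$ and $k^*$, so that $1-\rho_i\ge d^2/2$. Consider the bounded statistic $(S/\sigma_i^2)^{\nu/2}e^{-S/(2\sigma_i^2)}$. When $S\sim t\chi^2_\nu$, its mean is a positive constant times $\cosh^{-\nu}\{\frac12\log(t/\sigma_i^2)\}$, which is maximal at $t=\sigma_i^2$. Hence
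\[
d\ge c\,\E_\alpha\min\{1,\log^2(v\tau/\sigma_i^2)\}.
\]
Given $\xi$, Stirling's bound shows that the density of $\log\tau$ is at most $\sqrt{\xi+1}$. This is at most $\sqrt{2\alpha}$ when $\omega\le1$. Therefore $d\ge c/\alpha$.

Next, let $\Phi(\tau)$ be the probability of a fixed event under $k(v\tau)$. Under that density $Q(v\tau)\sim\chi^2_{\nu+1}$, so $\Phi'$ and $\Phi''$ are bounded on $[1/2,2]$, uniformly in $\psi$ and in the event. Thus $|\Phi(\tau)-\Phi(1)-\Phi'(1)(\tau-1)|\le C(\tau-1)^2/\tau$. By (\ref{mom}), $f_\lambda$ and $k(v)$ are within $C/\alpha\le Cd$ in total variation.

Finally, the distance between $k(v)$ and $k^*$ is at least $c\min(1,\Delta_i)$. Indeed, the Gamma marginal controls $\log(v/\sigma_i^2)$, and the Normal marginal controls $\mu-\mu_0$ and $\log\{(A+v)/(A_0+\sigma_i^2)\}$. The triangle inequality gives $d\ge c\min(1,\Delta_i)$.

(iii) For any event $E$, $\rho_i\le(\int_Ef_\lambda)^{1/2}+(\int_{E^c}k^*)^{1/2}$. By (\ref{mom}), $\tau\chi^2_\nu$ has bounded moments of orders $\pm1/4$. So $E=\{|\log S|\le|\log v|/2\}$ gives $\rho_i\le Ce^{-c|\log v|}$. The event $\{|y|\le A^{1/4}\}$ gives $\rho_i\le CA^{-c}$. These two bounds suffice if $|\mu|\le A+v$. Otherwise take $E=\{|y|\le|\mu|/2\}$ and use Chebyshev's inequality, since $y$ has variance $A+v$ under $f_\lambda$.

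(iv) We have $\hat\theta(\lambda)-\theta^*=(1-\bar w)(\mu-\mu_0)+(\bar w-w^*)r_0$ and $|w-w^*|\le C\Delta_i$. By Lemma \ref{lem:local}(i) and (ii),
\[
(\bar w-w)^2\le C\alpha^{-2}T_0^4+C\min\{1,\alpha^{-2}G(T_0)H/k\}.
\]
Also $|\log(k/k^*)|\le C\Delta_iT_0$. If $\Delta_iT_0\le1$, the minimum is at most $C\alpha^{-2}G(T_0)H/k^*$. Otherwise it is at most $\Delta_i^2T_0^2$. We may therefore take $\Upsilon_i=C\{T_0^5+T_0G(T_0)H/k^*\}$, whose mean is bounded by (\ref{Hb}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}\label{pf:oracle}

\begin{proof}
We take $c_0$ small, which forces $m$ and $L$ to be large. We compare $\lambda$ with $\lambda_*=(\psi_0,\log\alpha_*)$, where $\alpha_*^2=m/s=e^L$. Write $f_*=f_{\lambda_*}$ and
\[
\mathcal R_\lambda=\prod_{i=1}^m\frac{f_{\lambda,i}}{f_{*,i}},\qquad\mathcal L(\lambda)=\sum_{i=1}^m\{\hat\theta_i(\lambda)-\theta_i^*\}^2 .
\]
Put
\[
U_i=1+(w_i^*r_{0i})^2+\min\{r_{0i}^2,\log_+(1/S_i)\}.
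\]
Then $\E e^{cU_i}\le C$ for every value of $\sigma_i^2$. Indeed, $w_i^*r_{0i}$ is centered Normal with variance at most $A_0$. For the minimum, use its first argument if $\sigma_i^2\le1$ and its second if $\sigma_i^2>1$. By (\ref{low}),
\begin{equation}\label{reflow}
f_*\ge e^{-L-CU}G(T_0)H .
\end{equation}

\emph{Step 1: the likelihood of the areas in $J$.} For $\Delta\le1$ define
\[
\Xi=\log\{G/k(v)\},\qquad X=\{\min(\Xi,2\log\alpha)-L\}_+ .
\]
Since $k(v)\asymp e^{-Q(v)/2}$ and $1+Q(v)\asymp T$,
\begin{equation}\label{Xi}
|\Xi-Q(v)/2|\le C\log(eT),\qquad T\le C(1+\Xi_+).
\end{equation}
We claim that
\begin{equation}\label{key}
\log(f_\lambda/f_*)\le CU+C\Delta L+\log(1+e^L\alpha^{-2})-X .
\end{equation}
Suppose first that $\Xi\le L$. Then $X=0$ and $T\le CL$, so $k(v)$ is at most $e^{C\Delta L}$ times its value at $\psi_0$. Lemma \ref{lem:local}(i) and (\ref{reflow}) give $f_\lambda/f_*\le C(e^{C\Delta L}+e^{L+CU}\alpha^{-2})$, and (\ref{key}) follows. If $\Xi>L$, use $k(v)\le e^{-\Xi}GH$ in the same two bounds. This gives $\log(f_\lambda/f_*)\le CU+L-\min(\Xi,2\log\alpha)$, which implies (\ref{key}) whether or not $2\log\alpha\ge L$.

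For $\Delta>1$, (\ref{up}) and (\ref{reflow}) give
\begin{equation}\label{keyfar}
f_\lambda/f_*\le M^C(1+|r|^{-1})e^{L+CU}.
\end{equation}

\emph{Step 2: an exponential moment.} Define
\[
F(\lambda)=\begin{cases}m(\Delta^2+\alpha^{-2})+\sum_{i\in J}X_i&\text{if }\Delta\le1,\\ m\log M&\text{if }\Delta>1.\end{cases}
\]
We show that, for some constants $u\in(0,1/8)$ and $c_2\in(0,u)$,
\begin{equation}\label{expmom}
\E\big[\mathcal R_\lambda^{2u}e^{2c_2F(\lambda)}\big]\le e^{CV}\qquad\text{for all }\lambda .
\end{equation}

As $|J|\le c_0m$, (\ref{design}) remains true when only areas outside $J$ are counted. Lemma \ref{lem:reg}(ii) and (iii) then give
\[
\prod_{i\notin J}\rho_i\le\exp\big[CV-cm\{\min(1,\Delta^2)+\alpha^{-2}\}\big],\qquad\prod_{i\notin J}\rho_i\le C^mM^{-cm}.
\]
For $\Delta>1$, take a geometric mean of these bounds with a small weight on the second. Thus, for some $c_1>0$, the product is at most $e^{CV-c_1m(\Delta^2+\alpha^{-2})}$ if $\Delta\le1$, and at most $e^{CV}M^{-c_1m}$ if $\Delta>1$.

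By the Cauchy--Schwarz and Jensen inequalities, $\E(f_\lambda/f_*)^{1/4}\le\rho_i^{1/2}\{\E(k^*/f_*)\}^{1/4}$. Jensen's inequality, Lemma \ref{lem:reg}(i) and $m\alpha_*^{-2}=s$ now give
\[
\E\prod_{i\notin J}(f_{\lambda,i}/f_{*,i})^{2u}\le e^{CV}\prod_{i\notin J}\rho_i^{4u}.
\]

It remains to treat $J$. Choose $u$ so small that $(1+|r|^{-1})^{2u}e^{2uCU}$ has bounded mean. This is possible because the density of $y_i$ is bounded. Since $s^2L^2/m\le Cs$,
\[
Cs\Delta L+s\log(1+m\alpha^{-2}/s)\le c_1m(\Delta^2+\alpha^{-2})+Cs .
\]
For $\Delta\le1$, (\ref{key}) therefore gives
\[
\E\prod_{i\in J}(e^{X_i}f_{\lambda,i}/f_{*,i})^{2u}\le\exp\{Cs+2uc_1m(\Delta^2+\alpha^{-2})\}.
\]
For $\Delta>1$, (\ref{keyfar}) gives $\E\prod_{i\in J}(f_{\lambda,i}/f_{*,i})^{2u}\le M^{Cs}e^{sL}$, which is at most $M^{2uc_1m}$ when $c_0$ is small. The areas are independent, so (\ref{expmom}) follows.

\emph{Step 3: a pointwise bound for the posterior density.} The unnormalized prior density of $\lambda$ is $\pi(\lambda)=A^{-a_u}e^{-b_u/A}\alpha^{a_\alpha}e^{-b_\alpha\alpha}$. Let $\ell(\lambda)=\log\pi(\lambda)+\sum_i\log f_{\lambda,i}$ and
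\[
\mathcal M=M(1+1/A)(1+\log\alpha+b_\alpha\alpha),\qquad W=\mathcal M\sum_{i=1}^mU_i\ \ge m .
\]
By Jensen's inequality and Lemma \ref{lem:global},
\[
\langle Q\rangle\le4\log\langle e^{Q/4}\rangle\le C\{\log M+\log(1+1/A)+\log\alpha+\min(r^2/A,\log H)\}\le\mathcal M^CU .
\]
The derivatives of $\log k(v\tau)$ in $\mu$, $\log A$ and $\log v$ are at most $C(1+A^{-1/2})\{1+Q(v\tau)\}$ in absolute value. The derivative of the log prior density of $\xi$ in $\log\alpha$ lies in $[-2,b]$. Also $r^2\bar w^2\le A\langle Q\rangle$. Hence
\[
\|\nabla\ell(\lambda)\|\le W^C,\qquad\mathcal L(\lambda)\le W^C .
\]
The function $W$ varies by at most a constant factor on unit balls. Integrating over a half-ball of radius $W^{-C}$ at $\lambda$ thus gives $\int e^\ell\ge W^{-C}e^{\ell(\lambda)}$.

Apply this inequality at $\lambda$ and at $\lambda_*$, and note that $W(\lambda_*)\le W(\lambda)^C$. If the posterior is proper, its density is at most $W^C\min\{1,e^{\ell(\lambda)-\ell(\lambda_*)}\}$. Since $\min(1,x)\le x^u$ and $\pi(\lambda_*)\ge e^{-CV}$, the posterior $\Pi$ of $\lambda$ satisfies
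\begin{equation}\label{dens}
\Pi(d\lambda)\le e^{CV}W^C\pi(\lambda)^u\mathcal R_\lambda^u\,d\lambda .
\end{equation}

\emph{Step 4: posterior concentration.} We have $\E(\sum_iU_i)^C\le Cm^C\le e^{CV}$. By (\ref{expmom}) and the Cauchy--Schwarz inequality, $\E[W^C\mathcal R_\lambda^ue^{c_2F}]\le\mathcal M^Ce^{CV}$. Consequently
\begin{align}
\E\int W^C\pi^u\mathcal R_\lambda^u\,e^{c_2(F+b_\alpha\alpha)/2}\,d\lambda
&\le e^{CV}\int\mathcal M^C\pi^ue^{ub_\alpha\alpha/2}\big(\ind\{\Delta\le1\}+M^{-c_2m/2}\big)d\lambda\nonumber\\
&\le e^{CV}.\label{integ}
\end{align}
In the last integral, the prior controls $A\to0$ and $\alpha\to\infty$. The factor $M^{-c_2m/2}$ controls all other directions, since $m$ is large.

The bound (\ref{integ}) did not use propriety, and it shows that $\int W^Ce^{u\ell}<\infty$ almost surely. By the half-ball argument, $e^{u\ell}$ is bounded by this integral. Hence $\int e^\ell\le(\sup e^{(1-u)\ell})\int e^{u\ell}<\infty$, and the posterior is proper.

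Let $\mathcal G=\{\lambda:F(\lambda)+b_\alpha\alpha\le C_1V\}$. Since $V\ge1+\log m$, (\ref{dens}) and (\ref{integ}) show that, for a large constant $C_1$,
\begin{equation}\label{bad}
\E\int_{\mathcal G^c}\{1+\mathcal L(\lambda)\}\,\Pi(d\lambda)\le e^{CV-c_2C_1V/2}\le1/m .
\end{equation}
Decrease $c_0$ so that $C_1c_0<1$, and put $\varepsilon^2=C_1V/m<1$. As $F\ge m$ when $\Delta>1$, every $\lambda\in\mathcal G$ satisfies
\begin{equation}\label{good}
\Delta^2+\alpha^{-2}\le\varepsilon^2,\qquad\sum_{i\in J}X_i\le C_1V,\qquad b_\alpha\alpha\le C_1V .
\end{equation}

\emph{Step 5: the loss on $\mathcal G$.} By Jensen's inequality, $R(\hat\bt^{\rm GL},\bs^2)\le\E\int\mathcal L\,d\Pi$. In view of (\ref{bad}), it suffices to bound $\mathcal L$ on $\mathcal G$ by a random variable that is free of $\lambda$ and has the required mean.

By Lemma \ref{lem:reg}(iv), the areas outside $J$ contribute at most $C\sum_{i\notin J}(\varepsilon^2+\delta_i^2)\Upsilon_i$, whose mean is at most $CV$. For an area in $J$, we have $\hat\theta(\lambda)-\theta^*=\bar wr+(\mu-\mu_0)-w^*r_0$, so
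\begin{equation}\label{split}
\{\hat\theta(\lambda)-\theta^*\}^2\le(1+\zeta)r^2\bar w^2+CU/\zeta .
\end{equation}
If $\sigma_i^2\le1$, then $r^2\bar w^2\le C(1+r_0^2)$, which has bounded mean. Suppose that $\sigma_i^2>1$, so that $\E H(S_i)\le\E H(\chi^2_\nu)\le C$. There are three cases.

\begin{enumerate}
\item[(a)] $\Xi\ge(1+\zeta)L$ and $2\log\alpha\ge(1+\zeta/2)L$. Then $X\ge\zeta L/2$, and
\[
(1+\Xi)\min(1,\alpha^2e^{-\Xi})\le1+\min(\Xi,2\log\alpha)=1+L+X\le1+3X/\zeta .
\]
Lemma \ref{lem:local}(iv) and (\ref{Xi}) give $r^2\bar w^2\le C(H+X/\zeta)$.
\item[(b)] $\Xi\ge(1+\zeta)L$ and $2\log\alpha<(1+\zeta/2)L$. Then $\alpha^2e^{-\Xi}\le e^{-\zeta\Xi/4}$, and the same two bounds give $r^2\bar w^2\le C(H+1/\zeta)$.
\item[(c)] $\Xi<(1+\zeta)L$. Then $T\le CL$. The quantities $Q(v)$ and $r^2w(v)^2$ differ from their values at $\psi_0$ by at most $C\Delta T\le C\varepsilon L$. By (\ref{Xi}), $Q_0\le2L'$, where
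\[
L'=(1+\zeta)L+C\log L+C\varepsilon L .
\]
Lemma \ref{lem:local}(iii) gives $r^2\bar w^2\le w_0^2r_0^2+C\varepsilon L+CH$.
\end{enumerate}

In all three cases,
\begin{equation}\label{three}
r^2\bar w^2\le w_0^2r_0^2\ind\{Q_0\le2L'\}+C\{H+\varepsilon L+(1+X)/\zeta\}.
\end{equation}
By (\ref{Qb}), (\ref{bias}) and the definition of $B_i$, the first term has mean at most
\[
A_0+(1-\gamma_i)^2\sigma_i^2\,\P\Big(\chi^2_{\nu_i}+\gamma_i\chi^2_3\le\frac{2L'v_{0i}}{\sigma_i^2}\Big)\le A_0+\min(\sigma_i^2,B_iL').
\]
Sum (\ref{split}) and (\ref{three}) over $J$, and bound $\sum_JX_i$ by (\ref{good}). Also use $s\varepsilon L\le m\varepsilon^2+s^2L^2/m\le CV$. This yields
\[
R(\hat\bt^{\rm GL},\bs^2)\le(1+\zeta)^2\sum_{i\in J}\min(\sigma_i^2,B_iL)+C\zeta^{-1}(V+|J|\log L).
\]
Replacing $\zeta$ by $\zeta/3$ completes the proof.
\end{proof}

\subsection{Proofs of Corollary \ref{cor:adapt} and Proposition \ref{prop:gamma}}\label{pf:cor}

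\begin{proof}[Proof of Corollary \ref{cor:adapt}]
Let $\bs^2\in\Theta_\varrho(s)$ and $J=\{i:|\delta_i|>1/2\}$. Then $|J|\le4s$ and $\sum_{i\notin J}\delta_i^2\le s$. Apply Theorem \ref{thm:oracle} with $4s$ in place of $s$ and a fixed $\zeta<1$. In both cases of the corollary, $b_\alpha\sqrt{m/s}\le Cs$, so $V\le C(s+\log m)=o(m)$. Since $\log m=L+\log s$, the remainder is $O(s\log L+L)$, which is $o(s_\varrho L)$ by (\ref{regime}).

In the main term, the areas with $\delta_i\le(1-\zeta)\log L$ contribute at most $CsL^{1-\zeta}=o(s_\varrho L)$. There are at most $(1-\zeta)^{-\varrho}s_\varrho$ other areas, and each contributes at most $B^*L$. Let $m\to\infty$ and then $\zeta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gamma}]
For the upper bounds, apply Theorem \ref{thm:oracle} with $J=\emptyset$. Take $s=1$ for the Pareto prior and $s=m^{1/3}$ for the truncated Gamma prior.

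For the lower bound, keep $s=m^{1/3}$. By (\ref{good}), $\alpha\asymp m^{1/3}$ and $\Delta\le Cm^{-1/3}$ on $\mathcal G$. Consider data in the box $\mathcal B_i=\{|r_{0i}|\le1,\ 1\le S_i\le2\}$. There the function $\Phi(\tau)=\{w(v\tau)-w\}k(v\tau)$ is bounded and has a bounded third derivative near one. Thus
\[
\Big|\Phi(\tau)-\Phi'(1)(\tau-1)-\frac{\Phi''(1)}2\frac{(\tau-1)^2}\tau\Big|\le C\min(1,|\tau-1|)\frac{(\tau-1)^2}\tau .
\]
Split at $|\tau-1|=\epsilon$. By (\ref{mom}) and (\ref{gb}), the right side has prior mean at most $C\epsilon/\alpha+C_\epsilon/\alpha^2$ for every $\epsilon>0$. Also $f_\lambda=k\{1+O(1/\alpha)\}$ on the box, by Lemma \ref{lem:local}(ii). Therefore
\[
\bar w-w=\frac{b\,\Phi''(1)}{2\alpha k}+o(1/\alpha).
\]
Differentiation shows that $\Phi''(1)/k$ equals $-w(1-w)S/v$ plus a term that is free of $S$. Expanding in $\psi$ as well, we obtain, uniformly over $\mathcal G$ and the boxes,
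\[
\hat\theta_i(\lambda)-\theta_i^*=\boldsymbol a_i(r_{0i})^\top(\psi-\psi_0,\ 1/\alpha)-\frac{b\gamma_i(1-\gamma_i)}{2v_{0i}\alpha}\,r_{0i}S_i+o(m^{-1/3}).
\]
The vector functions $\boldsymbol a_i$ are bounded on $[-1,1]$ and depend on neither $S_i$ nor $\lambda$.

Let $\phi_i=r_{0i}\{S_i-\E(S_i\mid1\le S_i\le2)\}\ind_{\mathcal B_i}$. Then $|\phi_i|\le1$, $\E[\phi_i\boldsymbol a_i(r_{0i})]=0$ and $\E[\phi_ir_{0i}S_i]\ge c$. By the law of large numbers, with probability tending to one,
\[
\sum_i\phi_i\{\hat\theta_i(\lambda)-\theta_i^*\}\le-cm^{2/3}\qquad\text{for all }\lambda\in\mathcal G .
\]
For every $\lambda$, the left side is at most $\{m\mathcal L(\lambda)\}^{1/2}$ in absolute value. Averaging over the posterior and using (\ref{bad}) gives $\sum_i\phi_i(\hat\theta_i^{\rm GL}-\theta_i^*)\le-cm^{2/3}$ with probability tending to one. On this event, the Cauchy--Schwarz inequality gives $\sum_i(\hat\theta_i^{\rm GL}-\theta_i^*)^2\ge cm^{1/3}$.
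\end{proof}

\end{document}
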